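# Globally Injective ReLU Networks of Minimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Globally injective ReLU networks approximate every continuous map $\mathbb R^n\to\mathbb R^m$ on compact sets when $m\ge 2n+1$. We determine how narrow they can be: $2n$ neurons in the first hidden layer and $m$ in each of the others suffice. The resulting width $m$ is optimal. Even without injectivity, the best previous bound for ReLU that we know of is $m+1$. In the critical dimension $m=2n+1$, a single neuron can create self-intersections that no small perturbation removes. We avoid them by moving the crossings of a projection, as in a knot diagram. We then show that minimal width has a price. At width $m$ there is a $1$-Lipschitz map whose approximants have Lipschitz constants growing polynomially in the inverse error. One more neuron removes this obstruction and preserves global injectivity.

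## 1 Introduction

A generative network assigns a unique code to each of its outputs only if it is injective. Puthawala, Kothari, Lassas, Dokmanić and de Hoop [1] proved two contrasting results about the cost of this property. A ReLU layer that is injective on its whole input space must double the dimension. Yet for $m\ge 2n+1$, globally injective networks $\mathbb R^n\to\mathbb R^m$ are universal approximators, so that one doubling from input to output is enough.

The second result does not control the hidden layers, whose width in [1, Theorem 5] grows with the accuracy. The cascades of [1, Corollary 2] return to dimension $2n+1$ through random linear maps, but a layerwise injective ReLU layer placed after such a bottleneck needs $4n+2$ neurons. We ask whether the entire computation can take place in dimension $2n+1$, and what is lost if it does.

### 1.1 Our Results

**Universality results.** For every $m\ge 2n+1$, globally injective networks with hidden widths $(2n,m,\dots,m)$ are universal (Theorem 1). The first hidden layer cannot be narrower, because of injectivity, and the last cannot be narrower, because of universality. It follows that ReLU networks of width $m$ approximate all continuous maps $\mathbb R^n\to\mathbb R^m$ uniformly on compact sets if and only if $m\ge2n+1$ (Corollary 1).

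**Stability results.** For every $m>n$ we construct a $1$-Lipschitz map whose $\varepsilon$-approximations of width $m$ all have Lipschitz constant at least $c\,\varepsilon^{-1/(m+2)}$ (Theorem 2). In contrast, globally injective networks with hidden widths $(2n,m+1,\dots,m+1)$ approximate smooth embeddings in the Lipschitz norm (Theorem 3). The minimal width for this task is exactly $\max(2n,m+1)$ (Corollary 2).

### 1.2 Why Is $m=2n+1$ Critical?

In a layer of width $m$, a neuron projects half of $\mathbb R^m$ onto a hyperplane. If $m\ge 2n+2$, a generic projection of this kind is injective on an $n$-dimensional polyhedron. If $m=2n+1$, it can have double points that persist under perturbation. For $n=1$ these are the crossings of a knot diagram.

Two points that have been identified can never be separated again. Keeping every crossing on the unaffected side of every neuron does not solve the problem, because it freezes the whole convex hull of the crossings. We therefore transport the crossings, one sheet at a time, using the same projections that threaten to collapse them.

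### 1.3 Related Work

Besides [1], the closest results are those of Hanin and Sellke [2] and Hwang [3], which do not ask for global injectivity. Hanin and Sellke place the minimal ReLU width for uniform approximation between $n+1$ and $n+m$. Hwang obtains the upper bound $\max(2n+1,m)$ for the invertible leaky ReLU, and $\max(2n+1,m)+1$ for ReLU. Width $m$ is insufficient when $n<m\le2n$ [4]; see also [5, 6], and [7] for recent topological lower bounds. For injective layers, [8] extends the expansivity bound of [1] to arbitrary biases, [9] sharpens the inverse Lipschitz estimate, and [10] determines the Gaussian threshold.

We borrow several ideas. The passage through embeddings and maps that change one coordinate follows [3, 11]. Lemma 6 adapts the max–min construction of [2]. Lemma 2 develops the observation in [5] that a point in the interior of the linear region of all later layers is never moved again. Theorem 3 uses the splitting of flows from [12]; Hwang [13] approximates derivatives with one additional neuron on compact domains. The new ingredients are the transport of crossings (Lemmas 4 and 5), the control of the network at infinity, and the lower bound of Theorem 2.

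### 1.4 Notation

Throughout, $m>n\ge1$, and $B$ is the closed unit ball of $\mathbb R^n$. A *network* is a map
$$N=A_L\circ\operatorname{ReLU}\circ A_{L-1}\circ\cdots\circ\operatorname{ReLU}\circ A_0$$
with affine $A_i$. Its *hidden widths* are the output dimensions of $A_0,\dots,A_{L-1}$, and its *width* is their maximum. It is *globally injective* if it is injective on $\mathbb R^n$. We write $\|F\|_B=\sup_B|F|+\operatorname{Lip}_B F$, and use the same notation for other balls. Positive constants $c,C$ may change from line to line.

We use two known results.

* If $m\ge2n+1$, smooth embeddings $B\to\mathbb R^m$ are $C^1$-dense among smooth maps (Whitney; see [14, Chapter 2]).
* A ReLU layer that is injective on $\mathbb R^n$ has at least $2n$ neurons, whatever its bias [1, Corollary 1], [8, Section 2].

## 2 Layers of Minimal Width

### 2.1 Flattenings

**Definition 1 (Bend and Flattening).** A *bend* along $v\in\mathbb R^m$ is a map
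$$\Pi(p)=p-\operatorname{ReLU}(\lambda(p))\,v,$$
where $\lambda:\mathbb R^m\to\mathbb R$ is affine. It is a *flattening* if $\lambda(p+v)=\lambda(p)+1$. A flattening fixes $\{\lambda\le0\}$ and projects $\{\lambda\ge0\}$ onto $\{\lambda=0\}$.

On a compact domain, large biases carry coordinates through a ReLU unchanged. To do this on all of $\mathbb R^n$, we fix the behavior at infinity. Let
$$g_0(x)=(x,-\|x\|_1,0,\dots,0)\in\mathbb R^m .$$
This injective map is a linear function of the $2n$ neurons $\operatorname{ReLU}(\pm x_i)$.

**Definition 2 (Standard at Infinity).** A network is *standard at infinity* if it equals $g_0$ outside a compact set. Let $\Xi$ be the set of linear functionals $\xi$ with $\xi(g_0(x))<0$ for all $x\ne0$. A vector $v\neq 0$ is *admissible* if $\xi(v)=0$ for some $\xi\in\Xi$.

The set $\Xi$ is a nonempty open convex cone. Hence $v$ is admissible exactly when $\xi(v)$ takes both signs on $\Xi$, and the admissible vectors form a nonempty open set. If $g$ is standard at infinity and $\xi\in\Xi$, then
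$$\xi(g(x))\le C-c|x|\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

**Lemma 1 (Realization).** *Let $g$ be a network that is standard at infinity.*

*(a) If $\Pi$ is a flattening along an admissible vector, then $\Pi\circ g$ is computed on all of $\mathbb R^n$ by appending one hidden layer of width $m$.*

*(b) If $\Pi$ is any bend, one hidden layer of width $m+1$ suffices.*

### 2.2 A Constraint on Tangents

Conversely, a network of width $m$ is a composition of flattenings applied to a subset of a hyperplane. This constrains its derivative.

**Lemma 2 (Supporting Tangent).** *Let $N:\mathbb R^n\to\mathbb R^m$ have width at most $m$, and put $\gamma(\tau)=N(\tau e_1)$. There is a finite set $Z\subset\mathbb R$ with the following property. For every finite nonempty $S\subset\mathbb R\setminus Z$ there are $\tau\in S$ and a unit vector $\nu$ such that*
$$\langle\nu,\gamma'(\tau)\rangle=0,\qquad \langle\nu,\gamma(\tau')\rangle\le\langle\nu,\gamma(\tau)\rangle\quad\text{for all }\tau'\in S .$$

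Both lemmas are proved in Appendix A.

## 3 Universality at Minimal Width

**Theorem 1 (Injective Approximation at Width $m$).** *Let $m\ge2n+1$, let $f:\mathbb R^n\to\mathbb R^m$ be continuous, and let $\mathcal C\subset\mathbb R^n$ be compact. For every $\varepsilon>0$ there is a globally injective network $N$ with hidden widths $(2n,m,\dots,m)$ such that $|N-f|\le\varepsilon$ on $\mathcal C$.*

**Corollary 1 (Minimal Width).** *For $m\ge 2n+1$, the minimal width of ReLU networks that approximate all continuous maps $\mathbb R^n\to\mathbb R^m$ uniformly on compact sets is exactly $m$, with or without global injectivity. For $m\le 2n$, width $m$ is insufficient.*

Indeed, a network of width less than $m$ takes its values in a hyperplane. It therefore cannot approximate a map whose image contains the vertices of an $m$-simplex. The last statement is [4, Theorem 3].

Let $\mathcal G$ be the class of globally injective networks with hidden widths $(2n,m,\dots,m)$ that are standard at infinity. It contains $g_0$. Theorem 1 follows from a closure property of this class.

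**Proposition 1 (Changing One Coordinate).** *Let $m\ge2n+1$ and $g\in\mathcal G$. Let $v$ be admissible, and let $\psi:\mathbb R^m\to\mathbb R$ be compactly supported with $|v|\operatorname{Lip}\psi<1$. Then $g+\psi(g)v$ is a uniform limit on $\mathbb R^n$ of elements of $\mathcal G$.*

We outline the proof, which is given in Appendix B. Regard $v$ as vertical, so that only the heights of points have to change. We correct them over a growing family of convex sets in the horizontal space, by alternately cutting from above and from below. These cuts would collapse the crossings that have not yet been reached. Before each cut we therefore move those crossings far down or far up.

To move one crossing, we first make its upper point an exposed vertex of the image. An oblique flattening then draws this vertex out into a thin spike. Repeating the operation from below, with the same horizontal displacement, reassembles the crossing at the tips of the two spikes. Exposing a vertex itself requires moving the crossings farther out, so the construction is recursive. When the convex set has almost reached a crossing, a last pair of spikes places it inside, at the correct heights.

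**Remark 1.** For $m\ge2n+2$ there are no crossings, and Lemmas 4 and 5 are not needed. We give no quantitative bound on the depth.

## 4 Stability Requires One More Neuron

The networks in Theorem 1 have steep pieces. This cannot be avoided, however large $m$ is and whether or not the networks are injective.

**Theorem 2 (Instability at Width $m$).** *For every $m>n$ there are a $1$-Lipschitz map $f:B\to\mathbb R^m$ and constants $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, and a network $N$ of width at most $m$ satisfies $|N-f|\le\varepsilon$ on $B$, then*
$$\operatorname{Lip}_B N\ge c\,\varepsilon^{-1/(m+2)} .$$

The example traces many radii of a sphere. A supporting hyperplane of their tips is almost perpendicular to the radius it touches. Lemma 2 then forces the network to move sideways much faster than it moves outward.

**Theorem 3 (Stable Injective Approximation).** *Let $m>n$ and let $f:B\to\mathbb R^m$ be a smooth embedding. For every $\varepsilon>0$ there is a globally injective network $N$ with hidden widths $(2n,m+1,\dots,m+1)$ such that $\|N-f\|_B\le\varepsilon$.*

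In particular, the upper and lower Lipschitz constants of $N$ on $B$ are within $\varepsilon$ of those of $f$.

**Corollary 2 (Minimal Stable Width).**

*(a) The minimal width of globally injective networks that approximate every smooth embedding $B\to\mathbb R^m$ in $\|\cdot\|_B$ is $\max(2n,m+1)$.*

*(b) If $m\ge2n+1$, every $1$-Lipschitz map $B\to\mathbb R^m$ is a uniform limit of globally injective networks of width $m+1$ whose Lipschitz constants on $B$ are at most $1+o(1)$. At width $m$ these constants cannot in general be kept bounded.*

The proofs are in Appendix C.

## 5 Conclusion

The end-to-end doubling of [1] is enough for all the hidden layers as well. For $m\ge2n+1$, global injectivity costs no width, whereas control of Lipschitz constants costs exactly one neuron. We leave open how much depth is needed at width $2n+1$. We also leave open whether, for $n\ge2$, globally injective networks of width $2n$ uniformly approximate all smooth embeddings $B\to\mathbb R^{2n}$.

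## Appendix A Proofs from Section 2

**Proof of Lemma 1.** (a) The functionals in $\Xi$ that vanish on $v$ form a nonempty open subset of the annihilator of $v$. They therefore include a basis $\xi_1,\dots,\xi_{m-1}$ of it. The affine map $A=(C-\xi_1,\dots,C-\xi_{m-1},-\lambda)$ is invertible. By (1), its first $m-1$ coordinates are nonnegative on the image of $g$ when $C$ is large. Since $\Pi$ preserves each $\xi_i$ and $\lambda\circ\Pi=\min(\lambda,0)$, we have $\Pi\circ g=A^{-1}\circ\operatorname{ReLU}\circ A\circ g$.

(b) Carry a basis of $m$ functionals from $\Xi$ in the same way, and compute $\operatorname{ReLU}(\lambda)$ with the remaining neuron. ∎

**Proof of Lemma 2.** Pad all hidden layers to width $m$. Let $A_i$ be the last affine map that is not surjective; it exists because $n<m$. For $l>i$ the map $M_l=A_L\circ\cdots\circ A_l$ is invertible, and
$$N=(M_L\circ\operatorname{ReLU}\circ M_L^{-1})\circ\cdots\circ(M_{i+1}\circ\operatorname{ReLU}\circ M_{i+1}^{-1})\circ G,$$
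where $G$ is piecewise affine with values in a hyperplane. (If $i=L$, then $N=G$.) Coordinatewise ReLU is a composition of $m$ flattenings, and affine conjugates of flattenings are flattenings. Thus $N=\Pi_r\circ\cdots\circ\Pi_1\circ G$ with flattenings $\Pi_l$, defined by affine functions $\lambda_l$.

Let $Z$ contain the breakpoints on $\mathbb Re_1$ of $G$ and of all partial compositions. Near any $\tau\notin Z$, the amount by which $\Pi_l$ moves the current point is a nonnegative affine function of the parameter. If it vanishes at $\tau$, it vanishes near $\tau$.

If no $\Pi_l$ moves a point with parameter in $S$, then $\gamma$ lies near $S$ in the hyperplane containing the image of $G$, and we take its normal. Otherwise let $\Pi_l$ be the last flattening that moves such a point, say the one with parameter $\tau$. The later flattenings do nothing near $S$. Hence $\lambda_l\circ\gamma\le0$ on $S$ and $\lambda_l\circ\gamma=0$ near $\tau$. Take $\nu=\nabla\lambda_l/|\nabla\lambda_l|$. ∎

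## Appendix B Proof of Theorem 1

Throughout this appendix $m\ge2n+1$ and $k=m-1$.

### B.1 Generic Directions

**Lemma 3 (Finitely Many Crossings).** *Let $g\in\mathcal G$. For almost every $v$, only finitely many lines parallel to $v$ meet $g(\mathbb R^n)$ more than once, and none meets it more than twice.*

**Proof.** Cover $g(\mathbb R^n)$ by finitely many affine subspaces $E_a$ of dimension at most $n$. Discard all $v$ in the linear span of a difference set $E_a-E_b$ whenever this span is a proper subspace. If $m\ge2n+2$, this excludes all double intersections.

For each remaining pair, $m=2n+1$ and there are affine coordinates in which
$$E_a=\mathbb R^n\times\{0\}\times\{0\},\qquad E_b=\{0\}\times\mathbb R^n\times\{1\}.$$
At most one line of a given direction meets both. A third point $(p,p',\tau)$ on such a line has $\tau\ne0,1$, and the direction of the line is $(-p/(1-\tau),\,p'/\tau,\,1)$. As the third point ranges over the covering subspaces, the multiples of these directions form a finite union of smooth images of manifolds of dimension at most $n+1<m$. We discard this null set too. ∎

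### B.2 Crossings and Regular Maps

Fix $g,v,\psi$ as in Proposition 1, and fix $\varepsilon>0$. The hypotheses on $v$ are open and $\psi$ is bounded, so we may assume that $v$ satisfies Lemma 3.

Choose linear coordinates on $\mathbb R^m=\mathbb R^k\times\mathbb R$ in which $v=(0,1)$ and the first $k$ coordinate functionals belong to $\Xi$. In Sections B.2–B.4, distances are measured in these coordinates. Write
$$g=(u,z),\qquad g+\psi(g)v=(u,h).$$
Other maps are written $\tilde g=(\tilde u,\tilde z)$ and $\hat g=(\hat u,\hat z)$. It suffices to find $\hat g\in\mathcal G$ with $|\hat u-u|<2\varepsilon$ and $|\hat z-h|<\varepsilon$ on $\mathbb R^n$.

**Cuts.** A *double pair* of $\tilde g$ consists of two distinct points with the same value of $\tilde u$. If $\phi$ is a minimum of finitely many affine functions on $\mathbb R^k$, the *cut from above* by $\phi$ replaces $\tilde z$ with $\min(\tilde z,\phi(\tilde u))$. It is a composition of vertical flattenings. Lemma 1 gives the following rule.

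> **Cut rule.** Suppose that $\tilde g\in\mathcal G$, and that $\tilde z<\phi(\tilde u)$ holds outside a compact set and at one point, at least, of each double pair. Then the cut belongs to $\mathcal G$ and preserves the vertical order of each double pair.

The *cut from below*, by a maximum of affine functions, obeys the symmetric rule.

**The convex function.** By Lemma 3, $g$ has finitely many double pairs $\{x_j^+,x_j^-\}$, $1\le j\le J$, lying over distinct *crossings* $w_j\in\mathbb R^k$. Label them so that $z(x_j^+)>z(x_j^-)$. The Lipschitz hypothesis on $\psi$ gives
$$h(x_j^+)>h(x_j^-).\tag{2}$$

Let $q(w)=\sum_{i=1}^k c_i\exp(w^{(i)})$, where $w^{(i)}$ is the $i$th coordinate. Choose $c_i>0$ generically, so that after relabeling $q(w_1)<\dots<q(w_J)$. The Hessian of $q$ is positive definite, and its gradient has positive entries. By (1), for every $\tilde g\in\mathcal G$ the map $\tilde u$ is proper and $q(\tilde u(x))\to0$ as $|x|\to\infty$.

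Choose open balls $V_j$ centered at $w_j$, of radius less than $\varepsilon$, such that the intervals $q(\overline V_j)$ are disjoint. The set $u(\mathbb R^n)$ is a finite union of closed polyhedra of dimension at most $n<k$. We may therefore assume that its part in $V_j$ lies in finitely many proper affine subspaces through $w_j$.

**The lines.** Choose a line $L_j$ through $w_j$ that lies in none of these subspaces, and on which $q$ attains its minimum at a point $w_j^*\in V_j\setminus\{w_j\}$. By positivity of the Hessian, the second requirement holds for all unit directions $e$ such that $\langle\nabla q(w_j),e\rangle$ is nonzero and small enough. These directions form a nonempty open set, so both requirements can be met. Then $L_j\cap V_j$ meets $u(\mathbb R^n)$ only at $w_j$. Put
$$\ell_j(w)=\langle\nabla q(w_j^*),w-w_j^*\rangle .$$
This function vanishes on $L_j$, and its linear part, viewed on $\mathbb R^m$, belongs to $\Xi$.

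The set $\{\ell_j\circ u\ge0\}$ is compact and contains $x_j^\pm$. On it we have $q\circ u>q(w_j^*)$, by strict convexity and because $w_j^*\notin u(\mathbb R^n)$. We can thus fix $t_j\in(q(w_j^*),q(w_j))$ such that
$$\ell_j\circ u<0\quad\text{on}\quad D_j:=\{q\circ u\le t_j\}.$$

Finally, choose $t_0>0$ below all the intervals $q(\overline V_j)$, with $h=z$ on $\{q\circ u\le t_0\}$. Choose $t_{J+1}>t_0$ above these intervals and above $\sup q\circ u$, and put $D_{J+1}=\mathbb R^n$.

**Definition 3 (Regular Map).** For $1\le j\le J+1$, a map $\tilde g\in\mathcal G$ is *$j$-regular* if the following hold.

* **(R1)** For every $x$, either $\tilde u(x)=u(x)$, or both points lie in the same ball $V_i$.
* **(R2)** For $i\ge j$, the only double pair over $V_i$ is $\{x_i^+,x_i^-\}$. It equals $\tilde u^{-1}(L_i\cap V_i)$, and $\tilde z(x_i^+)>\tilde z(x_i^-)$.
* **(R3)** For $i\ge j$, we have $\{q\circ\tilde u\le t_i\}=D_i$, and $\ell_i\circ\tilde u<0$ on $D_i$.

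Here $i\le J$. The map $g$ is $1$-regular. We record three consequences of the definition.

* By (R1), every double pair of a $j$-regular map lies over one of the balls. Those over $V_i$ with $i<j$ are contained in $D_j$.
* Changing horizontal positions within $V_j$ does not affect (R2) or (R3) for $i>j$, because $q<q(w_i^*)$, and hence $\ell_i<0$, on $V_j$.
* A $(j+1)$-regular map that agrees on $D_{j+1}$ with a $j$-regular map is itself $j$-regular, because $q\circ\tilde u>t_{j+1}$ off $D_{j+1}$.

### B.3 Transporting Crossings

**Lemma 4 (Moving a Crossing).** *Let $j\le J$, let $\tilde g$ be $j$-regular, and put $w=\tilde u(x_j^\pm)$. Let $w'\in L_j\cap V_j$ be different from $w$, let $\alpha^+>\alpha^-$, and let $\eta>0$. There is a $(j+1)$-regular map $\hat g$ such that:*

*(a) $\hat g=\tilde g$ on $D_j$, and (R2) also holds for $i=j$;*

*(b) $\hat u(x_j^\pm)=w'$ and $|\hat z(x_j^\pm)-\alpha^\pm|<\eta$;*

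*(c) if $\tilde u(x)\in V_j$ and $\hat u(x)\ne\tilde u(x)$, then for one choice of sign, $|x-x_j^\pm|<\eta$ and $\hat g(x)$ is within $\eta$ of the segment from $\tilde g(x_j^\pm)$ to $(w',\alpha^\pm)$.*

*If $w'$ is close enough to $w$, then $\hat g$ can be taken $j$-regular.*

**Lemma 5 (Clearing the Outer Crossings).** *Let $j\le J+1$, let $\tilde g$ be $j$-regular, and let $\phi:\mathbb R^k\to\mathbb R$ be continuous. There is a $j$-regular map $\hat g$, equal to $\tilde g$ on $D_j$, such that $\hat z<\phi(\hat u)$ at $x_i^\pm$ for all $i\ge j$. The same holds with the inequality reversed.*

We prove the two lemmas together by downward induction on $j$. Lemma 5 is vacuous for $j=J+1$.

**Proof of Lemma 4 for $j$, given Lemma 5 for $j+1$.** Write $x^\pm=x_j^\pm$. Choose $\beta^\pm$ within $\eta/2$ of $\tilde z(x^\pm)$, with
$$\tilde z(x^+)>\beta^+>\beta^->\tilde z(x^-).$$
Take affine coordinates $(y,s)\in\mathbb R^{k-1}\times\mathbb R$ in which $w=(0,0)$ and $w'=(0,1)$. Then $L_j=\{y=0\}$.

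Near $x^\pm$, the piecewise affine map $\tilde u$ is positively homogeneous in $x-x^\pm$. By (R2), its $y$-component vanishes there only at $x^\pm$. Hence $|s|\le M\|y\|_\infty$ on the images of small neighborhoods of $x^\pm$, for some $M$. Enlarge $M$ so that $2/M<\min(\alpha^+-\alpha^-,\beta^+-\beta^-)$, and set
$$\mu=\max(\|y\|_\infty,|s|/M),\qquad \phi^\pm=(1-s)\beta^\pm+s\alpha^\pm\mp K\ell_j .$$

By (1) and (R3), $-\ell_j(\tilde u(x))\ge c(1+|x|)$ on the closed set $D_j$. All other terms grow at most linearly, so we can fix $K$ with
$$(\phi^-+\mu)(\tilde u)<\tilde z<(\phi^+-\mu)(\tilde u)\quad\text{on }D_j.\tag{3}$$
Note that $D_j$ has bounded complement.

For $\rho>0$ consider the tube
$$T=\{\|y\|_\infty\le\rho,\ -M\rho\le s\le1+M\rho\}.$$
As $\rho\to0$ it shrinks to $[w,w']$, where $\ell_j=0$. By properness and (R2), $\tilde u^{-1}(T)$ shrinks to $\{x^+,x^-\}$. We can therefore fix $\rho$ so small that the following hold.

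1. $T\subset V_j$, and $\tilde u^{-1}(T)=\{\mu\circ\tilde u\le\rho\}$ is a disjoint union of compact neighborhoods $P^\pm$ of $x^\pm$. These are within $\eta$ of $x^\pm$ and disjoint from $D_j$, and $\mu=\|y\|_\infty$ on their images.
2. $\tilde z>(\phi^+-\mu)(\tilde u)$ on $P^+$, and $\tilde z<(\phi^-+\mu)(\tilde u)$ on $P^-$.
3. $\phi^+-\mu>\phi^-+\mu+2\rho$ on $T$.

Define a homeomorphism of $\mathbb R^k$ by
$$\Sigma(y,s)=\bigl(y,\ s+1-\|y\|_\infty/\rho\bigr).$$
It sends $w$ to $w'$ and maps $\{\mu\le\rho\}$ into $T$. We now modify the map in four steps, writing $(\hat u,\hat z)$ for its current value.

*Step 1: expose the upper point.* Use Lemma 5 for $j+1$ to put all $x_i^\pm$ with $i>j$ below the graph of $\phi^+-\mu$. This changes nothing on $D_j$ or over $V_j$. Then cut from above by $\phi^+-\mu$.

The cut rule applies. The inner double pairs and the complement of a compact set are below the graph by (3), the outer pairs are below it by construction, and $x^-$ is below it by properties 2 and 3. After the cut,
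$$\hat z\le(\phi^+-\mu)(\hat u)\quad\text{on }\mathbb R^n,\tag{4}$$
with equality on $P^+$. The map is unchanged on $P^-$.

*Step 2: draw the upper spike.* Let $\lambda(y,s,\zeta)=\zeta-\phi^+(y,s)+\rho$. By (4), $\lambda(\hat g)<0$ outside $P^+\cup P^-$. On $P^-$ it is negative by properties 2 and 3. On $P^+$ it equals $\rho-\|y\|_\infty\ge0$. Apply the map
$$p\mapsto p+\operatorname{ReLU}(\lambda(p))\Bigl(0,\ \frac1\rho,\ \frac{\alpha^+-\beta^+}{\rho}-1\Bigr).$$
The linear part of $\lambda$ takes the value $-1$ on the displayed vector, so this is a flattening. Its direction is admissible, being annihilated by the linear part of $\ell_j$. It acts only on $P^+$, where it gives
$$\hat u=\Sigma\circ\tilde u,\qquad \hat z=\phi^+(\hat u)-\rho .$$
The new map is injective on $P^+$, because $\tilde u$ is injective there by (R2). The image of $P^+$ lies in $\{\lambda=0\}$, and all other points lie in $\{\lambda<0\}$. Hence the map is globally injective, and it is $(j+1)$-regular.

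*Step 3: expose the lower point.* Use Lemma 5 for $j+1$ to put the outer pairs above the graph of $\phi^-+\mu$. Then cut from below by this function.

Step 2 may have created new double pairs over $V_j$, but every double pair over $V_j$ contains a point of $P^+$. By property 3, the image of $P^+$ is strictly above the graph. Together with (3), this verifies the cut rule. The cut leaves $P^+$ unchanged and gives $\hat z\ge(\phi^-+\mu)(\hat u)$ everywhere, with equality on $P^-$.

*Step 4: draw the lower spike.* Repeat Step 2 with $\lambda=\phi^-+\rho-\zeta$ and the vector
$$\Bigl(0,\ \frac1\rho,\ \frac{\alpha^--\beta^-}{\rho}+1\Bigr).$$
Again $\lambda(\hat g)<0$ outside $P^+\cup P^-$, and it is negative on $P^+$ by property 3. This flattening therefore acts only on $P^-$, and it preserves injectivity as before.

The final map is $(j+1)$-regular and satisfies
$$\hat u=\Sigma\circ\tilde u\in T,\qquad \hat z=\phi^\pm(\hat u)\mp\rho\qquad\text{on }P^\pm.\tag{5}$$
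No other point lies over $T$. Both sheets have undergone the same horizontal homeomorphism, which preserves $y$. Together with property 3, this restores (R2) for $i=j$. No step changes the map on $D_j$, so (a) holds. Statements (b) and (c) follow from (5) when $\rho$ is small enough.

Finally, (R3) and $\ell_j(w)=0$ imply $q(w)>t_j$. If $w'$ is close to $w$ and $\rho$ is small, then $q>t_j$ on $T$, and (R3) is preserved for $i=j$. ∎

**Proof of Lemma 5 for $j$.** Apply Lemma 4 with $w'$ close to $w$, with $\eta=1$, and with $\alpha^-<\alpha^+<\inf_{V_j}\phi-1$. Then apply Lemma 5 for $j+1$, which changes nothing on $D_{j+1}$. The reversed inequality is obtained in the same way, with $\alpha^->\sup_{V_j}\phi+1$. ∎

### B.4 Correcting the Heights

**Lemma 6 (Sweep between Crossings).** *Let $1\le j\le J+1$ and let $\tilde g$ be $j$-regular. Put $Q=q\circ\tilde u$. Suppose that $|\tilde z-h|<\varepsilon$ on $\{Q\le t_{j-1}\}$. Suppose also that, for some $a\in(0,t_{j-1})$, all double pairs over $V_1,\dots,V_{j-1}$ lie in $\{Q<a\}$. Then there is a $j$-regular map $\hat g$ with $|\hat z-h|<\varepsilon$ on $D_j$.*

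**Proof.** The map $\tilde u$ is injective on the compact set $S=\{a\le Q\le t_j\}$, which we may assume nonempty. Put $\sigma=\varepsilon/4$. By the Stone–Weierstrass theorem there is a polynomial $H$ with $|H(\tilde u)-h|<\sigma$ on $S$.

For large $R$ and all $t\in[t_{j-1},t_j]$, the function $H+R(t-q)$ is concave and $H-R(t-q)$ is convex on a ball containing $\tilde u(S)$. Take their tangent affine functions at a sufficiently fine finite subset of $\tilde u(S)$. Let $\phi_t^+$ be the minimum of those for the first function, and $\phi_t^-$ the maximum of those for the second. Then
$$R(t-q)\le\pm(\phi_t^\pm-H)\le R(t-q)+\sigma\quad\text{on }\tilde u(S).\tag{6}$$

Now let $w\in\tilde u(S)$ and $Q(x)\le a$, and consider
$$t-q(w)-\langle\nabla q(w),\tilde u(x)-w\rangle .$$
By convexity this is at least $t_{j-1}-a>0$. By (1) it is also at least $c|x|-C$, uniformly in $w$ and $t$. It is therefore at least $c(1+|x|)$ for some $c>0$. The function $\tilde z$, and the tangent functions of $H$ evaluated at $\tilde u(x)$, are bounded in absolute value by $C(1+|x|)$. So $R$ can be chosen large enough that, for every $t$,
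$$\phi_t^-(\tilde u)<\tilde z<\phi_t^+(\tilde u)\quad\text{on }\{Q\le a\}.\tag{7}$$

Let $t$ increase from $t_{j-1}$ to $t_j$ in finitely many steps of length at most $\sigma/R$. At each step, cut from above by $\phi_t^+$ and then from below by $\phi_t^-$. Before each cut, use Lemma 5 to move the pairs with index $i\ge j$ to its unaffected side. This does not alter the map on $D_j$. By (7), nothing changes on $\{Q\le a\}$ and the cut rule applies. The map thus stays $j$-regular.

Consider a point of $S$ with $Q\le t$. By (6), $\phi_t^-\le H\le\phi_t^+$ over this point, so its new height lies between its old height and $H(\tilde u)$. An error smaller than $\varepsilon$ therefore remains smaller than $\varepsilon$. If also $Q\ge t-\sigma/R$, the new height is within $2\sigma$ of $H(\tilde u)$, and hence within $3\sigma$ of $h$. Induction over the steps proves the lemma. ∎

**Proof of Proposition 1.** The map $g$ satisfies the hypotheses of Lemma 6 for $j=1$. Suppose that we have a map satisfying them for some $j\le J$. Apply Lemma 6, and then apply Lemma 4 twice with $\alpha^\pm=h(x_j^\pm)$, as permitted by (2). Use $\eta<\varepsilon/3$ so small that $|h(x)-h(x_j^\pm)|<\varepsilon/3$ whenever $|x-x_j^\pm|<\eta$.

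In the first application take $w'$ close to the current crossing. The map stays $j$-regular, and the heights at $x_j^\pm$ become correct to within $\eta$. In the second take $w'=w_j^*$.

The resulting map $\hat g$ is $(j+1)$-regular. Its double pairs over $V_1,\dots,V_j$ satisfy $q\circ\hat u\le q(w_j^*)<t_j$. A point of $\{q\circ\hat u\le t_j\}$ either belongs to $D_j$, where the error is less than $\varepsilon$, or is described by Lemma 4(c) for the second application. In the latter case its height is within $2\eta$ of $h(x_j^\pm)$, so its error is again less than $\varepsilon$.

Thus the hypotheses of Lemma 6 hold for $j+1$. A last sweep, with $j=J+1$, gives $|\hat z-h|<\varepsilon$ on $\mathbb R^n$. Condition (R1) gives $|\hat u-u|<2\varepsilon$. ∎

### B.5 From One Coordinate to Arbitrary Maps

**Proof of Theorem 1.** By rescaling the input we may take $\mathcal C=B$. By smoothing and Whitney's theorem we may assume that $f$ is a smooth embedding of $B$. Join $g_0|_B$ to $f$ by three successive paths:

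1. the maps $(x,-t\|x\|_1,0,\dots,0)$, with $t$ decreasing from $1$ to $0$;
2. a path of injective affine maps ending at $f(0)+Df(0)x$, which exists because $m>n$;
3. the maps
$$x\mapsto f(0)+\frac{f(tx)-f(0)}t,\qquad 0<t\le1.\tag{8}$$

The resulting path is continuous in $\|\cdot\|_B$ and consists of bi-Lipschitz maps. By compactness, their lower Lipschitz constants are at least some $\kappa>0$.

Choose a basis of admissible unit vectors. Subdivide the path finely, and pass between consecutive maps by changing one coordinate at a time in this basis. We obtain maps $f_0=g_0|_B,\ f_1,\dots,f_r=f$, all with lower Lipschitz constant at least $\kappa/2$, such that
$$f_{i+1}=f_i+\theta_iv_i,\qquad \operatorname{Lip}\theta_i\le\kappa/4,$$
where each $v_i$ is a basis vector.

The function $\theta_i\circ f_i^{-1}$ is $\tfrac12$-Lipschitz on $f_i(B)$. Set it to zero outside a sufficiently large ball, and use McShane's extension theorem to obtain a compactly supported $\tfrac12$-Lipschitz function $\psi_i$ on $\mathbb R^m$. The map $\Psi_i(p)=p+\psi_i(p)v_i$ is $2$-Lipschitz and satisfies $\Psi_i\circ f_i=f_{i+1}$.

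Starting from $g_0$, Proposition 1 gives $g_{i+1}\in\mathcal G$ within $2^{-r}\varepsilon$ of $\Psi_i\circ g_i$. On $B$ we then have $|g_r-f|\le2^{-r}\varepsilon\sum_{i<r}2^i<\varepsilon$. ∎

## Appendix C Proofs from Section 4

**Proof of Theorem 2.** For $j\ge1$ let $\theta_j=2^{-j}$, and choose a $\theta_j$-net $\Omega_j$ of the unit sphere of $\mathbb R^m$ with at most $C\theta_j^{1-m}$ points. Put $r_j=c_0\theta_j^m$, with $c_0$ so small that $\sum_j2r_j|\Omega_j|\le1$.

Starting at time $0$, let $\gamma_0$ travel at unit speed from the origin to $r_j\omega$ and back, successively for all $j$ and all $\omega\in\Omega_j$. At all other times let $\gamma_0=0$. The map $f(x)=\gamma_0(x_1)$ is $1$-Lipschitz.

Given $\varepsilon\le\varepsilon_0:=r_1\theta_1^2/4$, take the largest $j$ with $\varepsilon\le r_j\theta_j^2/4$, and drop the index. Then $\theta\le C\varepsilon^{1/(m+2)}$. Let $\gamma$ and $Z$ be as in Lemma 2.

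While $\gamma_0$ travels outward from $(1-\theta^2)r\omega$ to $r\omega$, the function $\langle\gamma,\omega\rangle$ increases by at least $r\theta^2-2\varepsilon\ge r\theta^2/2$. Hence there is a time $\tau_\omega\notin Z$ in this interval with
$$\langle\gamma'(\tau_\omega),\omega\rangle\ge\tfrac12,\qquad|\gamma(\tau_\omega)-r\omega|\le2r\theta^2 .$$

Apply Lemma 2 to these times, obtaining $\tau_\omega$ and $\nu$. Some $\omega'\in\Omega$ is within $\theta$ of $\nu$, so
$$\langle\nu,\omega\rangle\ge\langle\nu,\omega'\rangle-4\theta^2\ge1-\tfrac92\theta^2 .$$
Thus $|\omega-\nu|\le3\theta$. Since $\gamma'(\tau_\omega)$ is perpendicular to $\nu$,
$$\tfrac12\le\langle\gamma'(\tau_\omega),\omega-\nu\rangle\le3\theta\operatorname{Lip}_BN .$$
This is the claimed bound. ∎

**Proof of Theorem 3.** One bend turns $g_0$ into
$$g^{(0)}(x)=(x,-\max(\|x\|_1,\sqrt n),0,\dots,0).$$
This map is injective, standard at infinity and affine on $B$. Join its restriction to $f$ by a smooth isotopy $f_t$, $0\le t\le1$, using affine maps and (8). Extend the velocity to a smooth time-dependent vector field $X_t$ on $\mathbb R^m$, so that $\partial_tf_t=X_t\circ f_t$ [14, Chapter 8]. Let $B'$ be a closed ball containing the $1$-neighborhoods of all the sets $f_t(B)$.

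Call a bend *safe* if it is a homeomorphism and the linear part of its $\lambda$ belongs to $\Xi$. By (1), safe bends preserve both global injectivity and standard behavior at infinity. By Lemma 1, each costs one hidden layer of width $m+1$.

We claim that for every $\eta>0$, all sufficiently small $\Delta>0$, and all $t$, there is a composition $F_t$ of safe bends with
$$\|F_t-\mathrm{id}-\Delta X_t\|_{B'}\le\eta\Delta.\tag{9}$$
By compactness in $t$ and density in $C^1(B')$, it suffices to treat one polynomial vector field $X$. Since $\Xi$ is open, the powers $\xi^d$ with $\xi\in\Xi$ span the homogeneous polynomials of degree $d$. Thus $X(p)=\sum_a\sigma_a(\xi_a(p))v_a$ is a finite sum, with $\xi_a\in\Xi$ and univariate polynomials $\sigma_a$.

On a neighborhood of the interval $\xi_a(B')$, approximate the values and slopes of $\sigma_a$ to within $\delta$ by a finite sum $\sum_bc_{ab}\operatorname{ReLU}(\,\cdot-\tau_{ab})$ with distinct knots. Let $F$ be the composition, in any order, of the bends
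$$p\mapsto p+\Delta\,c_{ab}\operatorname{ReLU}(\xi_a(p)-\tau_{ab})\,v_a .$$
They are safe when $\Delta$ is small. Each is evaluated at a point $p_{ab}=p+O_\delta(\Delta)$, and almost everywhere on $B'$,
$$DF(p)=I+\Delta\sum_a v_a\otimes\xi_a\sum_bc_{ab}\mathbf 1\{\xi_a(p_{ab})>\tau_{ab}\}+O_\delta(\Delta^2).$$

For small $\Delta$ and each $a$, at most one indicator differs from its value at $p$. The inner sum is therefore a slope of the approximant at a point within $O_\delta(\Delta)$ of $\xi_a(p)$. Hence $|DF-I-\Delta DX|\le C\delta\Delta+O_\delta(\Delta^2)$, with $C$ independent of $\delta$. The same bound holds for $F-\mathrm{id}-\Delta X$. Choosing $\delta$ and then $\Delta$ small proves (9).

Take $\Delta=1/r$, set $g^{(i+1)}=F_{i\Delta}\circ g^{(i)}$, and let $E_i=\|g^{(i)}-f_{i\Delta}\|_B$. As long as $E_i\le1$, smoothness of the vector field gives
$$\|X_{i\Delta}\circ g^{(i)}-X_{i\Delta}\circ f_{i\Delta}\|_B\le CE_i .$$
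Together with (9) and Taylor's formula, this yields
$$E_{i+1}\le(1+C\Delta)E_i+C\Delta(\eta+\Delta),$$
where $C$ is independent of $\eta$ and $\Delta$. Since $E_0=0$, induction gives $E_i\le e^C(\eta+\Delta)$ for all $i\le r$, provided that this bound is at most $1$. Choose $\eta$ and then $\Delta$ small, and take $N=g^{(r)}$. ∎

**Proof of Corollary 2.** (a) Theorem 3 gives the upper bound, and injectivity of the first layer requires $2n$ neurons. It remains to exclude width $m$.

Choose distinct $\tau_\omega\in(-1,1)$ for $\omega\in\{\pm e_1,\dots,\pm e_m\}$. Since $m\ge2$, a diffeomorphism of $\mathbb R^m$ can be given arbitrary distinct values, and arbitrary derivatives of positive determinant, at finitely many points. Composing such a diffeomorphism with the inclusion of $B$ gives a smooth embedding $f$ with
$$f(\tau_\omega e_1)=\partial_1f(\tau_\omega e_1)=\omega .$$
Suppose that networks of width at most $m$ converge to $f$ in $\|\cdot\|_B$. Apply Lemma 2 at times converging to the $\tau_\omega$, and pass to a subsequence. We obtain a unit vector $\nu$ and some $\omega$ with $\langle\nu,\omega'\rangle\le\langle\nu,\omega\rangle=0$ for all $\omega'\in\{\pm e_i\}$. This is impossible.

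(b) Extend the given map to $\mathbb R^n$ by composing it with the nearest-point projection onto $B$. Mollification and Whitney's theorem approximate it uniformly by smooth embeddings with Lipschitz constants at most $1+o(1)$. Now apply Theorem 3. The statement about width $m$ is Theorem 2. ∎
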